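\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Continuous-time mean-variance portfolio selection with random horizon and unbounded market parameters: a sharp moment condition}
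\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liu and Wu found the efficient portfolios and the efficient frontier for a non-Markovian regime-switching market with a random exit time and bounded parameters. We extend their theorem to unbounded parameters, with portfolios taken in the closure of those with bounded discounted wealth. Suppose that the problem is feasible, the interest rate is bounded below, and the bond has finite variance at exit. Suppose also that the exit density and the conditional probability of staying until maturity are bounded away from zero. For a Young function $\Psi$, the bound $\E\int_0^T\Psi(|\theta|^2)\dd t<\infty$ on the market price of risk $\theta$ guarantees efficient portfolios in all such models if and only if $\int_1^\infty\Psi(v)^{-1/2}\dd v<\infty$. Thus any moment of order greater than four suffices, and the fourth moment does not. A second sufficient condition contains the bounded case. It asks only for local bounds on the market and exit parameters, relative to a process with a sufficiently integrable H\"older norm, and it permits arbitrary growth.

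\bigskip\noindent
{\bf Key words:} Mean-variance portfolio selection, random time horizon, unbounded coefficients, stochastic Riccati equation, Keller--Osserman condition

\bigskip\noindent
{\bf MR(2020) Subject Classification:} 91G10, 93E20, 60H10
\end{abstract}

\section{Introduction}

In the mean-variance model of Markowitz \cite{Mar}, an investor prescribes an expected return and seeks the portfolio of least variance. Zhou and Li \cite{ZL} treated the continuous-time problem by linear-quadratic control. Lim and Zhou \cite{LZ} allowed random parameters, Zhou and Yin \cite{ZY} introduced regime switching, and Shen, Wei and Zhao \cite{SWZ} let the parameters depend on the joint history of the Brownian motion and the chain. These works assume bounded parameters, as does the recent theory of degenerate Riccati equations of Zhang, Yang and Meng \cite{ZYM}. For a fixed horizon, Shen \cite{Shen} and Abi Jaber, Miller and Pham \cite{AMP} replaced boundedness by exponential integrability. The semimartingale theory of \v{C}ern\'y and Kallsen \cite{CK} assumes an equivalent martingale measure with square-integrable density. \v{C}ern\'y and Czichowsky \cite{CC} identified the law of one price as the minimal hypothesis for that theory, and showed that for continuous prices it is equivalent to the existence of such a measure.

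Blanchet-Scalliet et al.\ \cite{BEJM} studied investors whose exit time is a general random time. Yu \cite{Yu} and Lv, Wu and Yu \cite{LWY} solved the corresponding mean-variance problem in complete and incomplete markets, and related hedging problems appear in \cite{KLN,HSX}. The work closest to ours is that of Chen, Liu and Wu \cite{CLW}. They combine a random horizon with non-Markovian regime switching, and express the efficient portfolios and frontier through a stochastic Riccati equation (SRE) and a linear backward stochastic differential equation (BSDE). Their proof uses BMO martingales and a comparison with a Riccati equation from which the exit density has been removed. It relies on bounded parameters.

We show that the exit density itself makes the problem solvable in markets where the fixed-horizon problem degenerates. Theorem \ref{main} gives the efficient portfolios and frontier under either of two conditions. The first is a moment condition. When the interest rate is bounded below, and the exit density and terminal survival probability are bounded away from zero, it holds as soon as the market price of risk $\theta$ satisfies $\E\int_0^T\Psi(|\theta|^2)\dd t<\infty$ for a Young function $\Psi$ with
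\begin{equation}\label{KO}
\int_1^\infty\frac{\dd v}{\sqrt{\Psi(v)}}<\infty .
\end{equation}
This is the integral test of Keller \cite{Kel} and Osserman \cite{Oss} from the theory of semilinear elliptic equations. Theorem \ref{sharp} shows that it is exact: for every Young function violating \eqref{KO}, there is a one-stock model satisfying the moment bound in which only the riskless return has an efficient portfolio. The second condition contains the setting of \cite{CLW}. When the exit intensity is a positive continuous function of a diffusion or fractional factor, it allows $\theta$ to grow at any rate in that factor, and it covers some markets that have no equivalent martingale measure. Throughout, we assume that the bond has finite variance at exit, and we optimize over the closure of the portfolios with bounded discounted wealth. Under the hypotheses of \cite{CLW}, this is their class of square-integrable portfolios.

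The difficulty is to keep the solution of the SRE away from zero, since the comparison equation may no longer have a suitable solution. Proposition \ref{key} does this by bounding current wealth in terms of the conditional second moment of wealth at exit. This estimate, which is a form of the law of one price, and the matching counterexamples are the new contributions. The estimate is proved with a convex test function, a familiar device for scalar BSDEs (see \cite{FHT}), or with an absolutely continuous cutoff resembling a liquidation strategy (see \cite{AJK}). From the estimate we reach the frontier by adapting the Hilbert space arguments of Hansen and Richard \cite{HR}, Delbaen and Schachermayer \cite{DS}, and \cite{CK,CC}.

Section 2 describes the model and the two conditions, and Section 3 treats feasibility. The two backward equations are solved in Section 4. Sections 5 and 6 solve the unconstrained and the mean-variance problem. Section 7 proves sharpness, and Section 8 concludes.

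\section{Problem Formulation}

Fix $T>0$. A complete probability space $(\Omega,\mathcal A,\PP)$ carries an $n$-dimensional Brownian motion $W$ and an independent homogeneous Markov chain $\alpha$ on $\{1,\dots,N\}$ with deterministic initial state. Let $\mathbb F=(\F_t)_{t\le T}$ be their augmented filtration, and let $\E^\alpha$ denote conditional expectation given the whole path of $\alpha$. Let $\Phi_j$ count the jumps of $\alpha$ into state $j$, let $\lambda_j$ be its intensity, and put $\tilde\Phi_j=\Phi_j-\int_0^\cdot\lambda_j\dd t$. Every local martingale has differential $\xi\tr\dd W+\hat\xi\tr\dd\tilde\Phi$, with predictable integrands satisfying
\begin{equation}\label{integ}
\int_0^T\Big(|\xi|^2+\sum_j\lambda_j|\hat\xi_j|\Big)\dd t<\infty\quad\text{a.s.}
\end{equation}

A \emph{switching It\^o process} is a process with differential $b\,\dd t+\xi\tr\dd W+\hat\xi\tr\dd\Phi$, where the coefficients are predictable and $\int_0^T(|b|+|\xi|^2)\dd t<\infty$ a.s. Since $\Phi$ has finitely many jumps, this class is stable under sums, products, and division by a member with positive infimum. We write $\simeq$ between differentials that differ by the differential of a local martingale. In integrands, c\`adl\`ag processes are evaluated at their left limits.

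The market has a bond $P_0(t)=\exp\int_0^tr\,\dd s$ and $d\le n$ stocks, with
\[
\dd P_i=P_i\Big(\mu_i\dd t+\sum_{l=1}^n\sigma_{il}\dd W_l\Big),\qquad i=1,\dots,d .
\]
Put $B=(\mu_1-r,\dots,\mu_d-r)\tr$ and
\[
\theta=\sigma\tr(\sigma\sigma\tr)^{-1}B,\qquad \Pi=\sigma\tr(\sigma\sigma\tr)^{-1}\sigma,\qquad \Pi^\perp=I-\Pi .
\]

\begin{assumption}\label{A1}
The processes $r,\mu,\sigma$ are predictable, $\sigma$ has rank $d$, and $\int_0^T(|r|+|\sigma|^2+|\theta|^2)\dd t<\infty$ a.s.
\end{assumption}

A portfolio is a predictable vector $\pi$ of amounts held in the stocks such that $u=\sigma\tr\pi$ satisfies $\int_0^T|u|^2\dd t<\infty$ a.s. We identify $\pi$ with $u$; thus $\Pi u=u$ and $\pi=(\sigma\sigma\tr)^{-1}\sigma u$. A \emph{wealth process} is a solution of
\begin{equation}\label{wealth}
\dd x=(rx+u\tr\theta)\dd t+u\tr\dd W,\qquad x(0)\in\R .
\end{equation}
Set $Z=\mathcal E(-\int_0^\cdot\theta\tr\dd W)$ and $D=Z/P_0$. Then $Dx$ is a local martingale for every wealth process $x$.

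The investor leaves at $\tau\wedge T$, where $\tau>0$ is $\mathcal A$-measurable. Let $F(t)=\PP(\tau\le t\mid\F_t)$ and $G=1-F(T)$.

\begin{assumption}\label{A2}
There is a predictable $f\ge0$, the exit density, such that $F-\int_0^\cdot f\dd t$ is a martingale. Moreover, $G>0$ a.s.\ and $\E[P_0(\tau\wedge T)^2]<\infty$.
\end{assumption}

\emph{Assumptions \ref{A1} and \ref{A2} are in force throughout the paper.} For predictable $X\ge0$,
\[
\E[X(\tau\wedge T)]=\E\Big[\int_0^TfX\dd t+GX(T)\Big].
\]
This is immediate for $X=\mathbf 1_A\mathbf 1_{(s,t]}$ with $A\in\F_s$, and the monotone class theorem gives the general case. Accordingly we define, using c\`adl\`ag versions,
\[
\langle X,X'\rangle_t=\E\Big[\int_t^TfXX'\dd s+GX(T)X'(T)\,\Big|\,\F_t\Big],\qquad \|X\|_t^2=\langle X,X\rangle_t .
\]
We omit the index when $t=0$. Thus $\|X\|^2=\E[X(\tau\wedge T)^2]$ and $\|1\|=1$.

The following definition is modelled on \cite{CK,CC}.

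\begin{definition}
A wealth process $x$ is \emph{tame} if $x/P_0$ is bounded. A wealth process $x$, and its portfolio, are \emph{admissible} if there are tame $x_k$ such that $\|x_k-x\|\to0$ and $\sup_t|x_k(t)-x(t)|\to0$ in probability. The vector space of admissible wealth processes is denoted by $\X$, and $\X_0=\{x\in\X:x(0)=0\}$.
\end{definition}

Given $x_0>0$ and $z\in\R$, the mean-variance problem is
\begin{equation}\label{MV}
\begin{cases}
\text{minimize }\ \Var x(\tau\wedge T),\\
\text{subject to }\ x\in\X,\quad x(0)=x_0,\quad \E[x(\tau\wedge T)]=z .
\end{cases}
\end{equation}
It is \emph{feasible} if the constraints can be met. The portfolio of a minimizer is called \emph{efficient}.

We now state two alternative replacements for boundedness. Put
\[
\chi=r^-+|\theta|^2 .
\]
A \emph{Young function} is a convex function $\Psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

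\begin{assumption}[moment condition]\label{AM}
We have $\chi=0$ a.e.\ on $\{f=0\}$. For some Young function $\Psi$ satisfying \eqref{KO}, and with $0/0=0$,
\[
\E^\alpha\Big[\int_0^Tf\,\Psi(\chi/f)\dd t+G\,\Psi(1/G)\Big]<\infty\quad\text{a.s.}
\]
\end{assumption}

\begin{assumption}[local condition]\label{AL}
There is a continuous adapted real process $Y$ with $Y(0)=0$ and the following property. For each integer $m\ge2$, let $\rho_m=\inf\{t\le T:Y(t)\ge m\}$, where $\inf\emptyset=\infty$. There are constants $a>0$ and $q>1$, a random variable $U\ge0$, and a finite $\sigma(\alpha)$-measurable random variable $C$, all depending on $m$, such that:
\begin{itemize}
\item[(a)] $|Y(t)-Y(s)|^a\le U|t-s|$ for $s,t\le\rho_m\wedge T$, and $\E^\alpha[U^q]<\infty$ a.s.;
\item[(b)] $\int_0^{\rho_m\wedge T}\chi\,\dd t\le C$;
\item[(c)] $Cf(t)\ge1$ whenever $t<\rho_m$ and $Y(t)\ge1$, and $CG\ge1$ on $\{\rho_m=\infty\}$.
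\end{itemize}
\end{assumption}

No restriction is placed on the growth of $C$ and $U$ in $m$.

\begin{remark}\label{simple}
Suppose that $r$ is bounded below, $f\ge\varepsilon$ and $G\ge\varepsilon$ for a constant $\varepsilon>0$. If $\E\int_0^T\Psi(|\theta|^2)\dd t<\infty$ for a Young function satisfying \eqref{KO}, then Assumption \ref{AM} holds with the function $\Psi(\varepsilon\,\cdot/2)$. Indeed, convexity gives
\[
f\,\Psi\Big(\frac{\varepsilon\chi}{2f}\Big)\le\frac\varepsilon2\big(\Psi(r^-)+\Psi(|\theta|^2)\big),\qquad G\,\Psi\Big(\frac{\varepsilon}{2G}\Big)\le\frac\varepsilon2\Psi(1).
\]
\end{remark}

\begin{remark}\label{contains}
If $r$ is bounded above, every wealth process with $\E\sup_tx(t)^2<\infty$ is admissible. To see this, move all wealth into the bond when $|x|/P_0$ reaches $k$, and use dominated convergence.

The hypotheses of \cite{CLW} include that $d=n$, that $r,\mu,\sigma$ are bounded, that $\sigma\sigma\tr$ is uniformly positive definite, and that $G\ge\varepsilon$. Assumption \ref{AL} then holds with $Y\equiv0$. The standard BSDE estimate also gives $\E\int_0^T|\pi|^2\dd t\le C\,\E[x(T)^2]\le C\|x\|^2/\varepsilon$ for tame $x$. Hence approximating portfolios converge in $L^2_{\mathbb F}(0,T;\R^n)$, and this space is exactly the set of admissible portfolios. So \eqref{MV} contains the problem of \cite{CLW}. Their bounds on $f$ and on the quadratic variation of $F$ are not needed.
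\end{remark}

\section{Feasibility}

Let $\zeta$ be predictable with $\|\zeta\|<\infty$. Its \emph{adjoint} is $y(t)=\langle\zeta,P_0\rangle_t/P_0(t)$. Since $P_0y+\int_0^\cdot f\zeta P_0\dd t$ is a martingale, there are $\xi,\hat\xi$ satisfying \eqref{integ} such that
\begin{equation}\label{adj}
-\dd y=(ry+f\zeta)\dd t-\xi\tr\dd W-\hat\xi\tr\dd\tilde\Phi,\qquad y(T)=G\zeta(T).
\end{equation}

\begin{lemma}\label{orth}
The process $\zeta$ is orthogonal to $\X_0$ if and only if $y\theta+\Pi\xi=0$, $\dd t\otimes\dd\PP$-a.e. In that case $\langle\zeta,x\rangle_t=y(t)x(t)$ for all $x\in\X$ and $t\le T$.
\end{lemma}

\begin{proof}
For every wealth process $x$, the product rule gives
\begin{equation}\label{prod}
\dd(xy)+f\zeta x\,\dd t\simeq u\tr(y\theta+\Pi\xi)\dd t .
\end{equation}
If $x$ is tame, then $xy+\int_0^\cdot f\zeta x\,\dd t$ is of class (D). Indeed, it is dominated by a multiple of the martingale closed by $\int_0^Tf|\zeta|P_0\dd t+G|\zeta(T)|P_0(T)$.

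If $y\theta+\Pi\xi=0$, this process is therefore a martingale, which is the asserted identity for tame $x$. The identity extends to $\X$ by approximation, and $t=0$ gives orthogonality.

Conversely, suppose that $\zeta\perp\X_0$. Start from $x(0)=0$ and use $u=y\theta+\Pi\xi$ until $\varsigma_k=\inf\{t:|x(t)|\ge kP_0(t)\}\wedge T$, and $u=0$ afterwards. This wealth process is tame, so \eqref{prod} gives
\[
0=\langle\zeta,x\rangle=\E\int_0^{\varsigma_k}|y\theta+\Pi\xi|^2\dd t .
\]
Let $k\to\infty$.
\end{proof}

\begin{proposition}\label{feas}
Let $\psi$ be the adjoint of $\zeta=1$, and let $\xi^\psi$ be its Brownian integrand. Problem \eqref{MV} is feasible for every $z\in\R$ if and only if
\begin{equation}\label{gamma}
\E\int_0^T|\psi\theta+\Pi\xi^\psi|^2\dd t>0 ,
\end{equation}
where the value $+\infty$ is allowed.
\end{proposition}

\begin{proof}
The attainable means form the set $x_0\langle1,P_0\rangle+\{\langle1,x\rangle:x\in\X_0\}$. This set is $\R$ exactly when $1$ is not orthogonal to $\X_0$. Apply Lemma \ref{orth}.
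\end{proof}

Since $\sigma$ is injective on the range of $\Pi$, condition \eqref{gamma} says that $\psi B+\sigma\xi^\psi$ does not vanish a.e. This is the feasibility condition of \cite{CLW}.

\section{Related Stochastic Riccati Equation}

The SRE of the problem is
\begin{equation}\label{SRE}
\left\{
\begin{aligned}
&-\dd p=\Big[f+2rp-\frac{|p\theta+\Pi\Lambda|^2}{p}\Big]\dd t-\Lambda\tr\dd W-\hat\Lambda\tr\dd\tilde\Phi,\\
&p(T)=G,\qquad \inf_{t\le T}p(t)>0\ \text{ a.s.},
\end{aligned}\right.
\end{equation}
where $(\Lambda,\hat\Lambda)$ satisfies \eqref{integ}. A solution is \emph{regular} if $P_0^2p$ is of class (D). Write
\[
\vartheta=\theta+\Pi\Lambda/p,\qquad p_j(t)=p(t-)+\hat\Lambda_j(t).
\]
As $p_j$ is the value of $p$ after a jump into state $j$, it is positive $\lambda_j\dd t\otimes\dd\PP$-a.e. The \emph{feedback wealth} of a solution is the wealth process with $x(0)=1$ and $u=-\vartheta x$. It is a continuous stochastic exponential, and hence positive.

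The auxiliary BSDE is
\begin{equation}\label{aux}
\left\{
\begin{aligned}
&\dd g=\Big[rg+\theta\tr\eta+\frac1p\Big(f(g-1)-\Lambda\tr\Pi^\perp\eta-\sum_j\lambda_jp_j\hat\eta_j\Big)\Big]\dd t+\eta\tr\dd W+\hat\eta\tr\dd\Phi,\\
&g(T)=1 .
\end{aligned}\right.
\end{equation}
Its solutions are switching It\^o processes with $\int_0^T\sum_j\lambda_jp_j|\hat\eta_j|\dd t<\infty$ a.s. For $d=n$, these are the equations of \cite{CLW} for $2p$ and $g$, with the compensator of $\Phi$ in \eqref{aux} moved into the drift.

\begin{lemma}\label{lower}
If $p$ is a regular solution of \eqref{SRE}, then $p(t)x(t)^2\le\|x\|_t^2$ for all $x\in\X$ and $t\le T$.
\end{lemma}

\begin{proof}
It\^o's formula gives
\begin{equation}\label{square}
\dd(px^2)+fx^2\dd t\simeq p\,|u+\vartheta x|^2\dd t .
\end{equation}
For tame $x$, the process $px^2+\int_0^\cdot fx^2\dd t$ is of class (D), so it is a submartingale. This proves the inequality for tame $x$, and it extends to $\X$ by approximation.
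\end{proof}

To construct a solution, we first establish an inequality of this type directly.

\begin{proposition}\label{key}
Let Assumption \ref{AM} or Assumption \ref{AL} hold. There is a random variable $\kappa>0$ such that, for every $x\in\X$, almost surely
\begin{equation}\label{LOP}
\kappa\,x(t)^2\le\|x\|_t^2\qquad\text{for all }t\le T .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning on the chain.} By approximation and right-continuity, it suffices to treat tame $x$ and a fixed $t$. The process $W$ remains a Brownian motion in the filtration $\F'_t=\F_t\vee\sigma(\alpha)$. Put
\[
V(t)=\E\Big[\int_t^Tfx^2\dd s+Gx(T)^2\,\Big|\,\F'_t\Big].
\]
We shall find a finite random variable $K\ge1$, not depending on $x$ or $t$, such that
\begin{equation}\label{KV}
x(t)^2\le KV(t)\quad\text{a.s.}
\end{equation}
Dividing by $K$ and conditioning on $\F_t$ then gives \eqref{LOP} with $\kappa=\inf_t\E[1/K\mid\F_t]$. This infimum is positive because the martingale has a positive terminal value.

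In Steps 2 and 3 we work in $(\F'_t)$. A variable $\Xi\ge0$ with $\E^\alpha[\Xi]<\infty$ a.s.\ may be treated as integrable, by restricting to the $\F'_0$-measurable sets $\{\E^\alpha[\Xi]\le k\}$. In particular, $\Xi^*:=\sup_t\E[\Xi\mid\F'_t]$ is finite a.s.

\emph{Step 2: the moment condition.} For any Young function $\Psi$ and $y>0$, put
\begin{equation}\label{vw}
v(y)=\Psi^{-1}(y^2),\qquad w(y)=y^2/v(y).
\end{equation}
Both functions are positive, continuous and nondecreasing, because $\Psi(s)/s$ is nondecreasing. If $0\le s\le v(y)$, then $sw(y)\le y^2$. If $s>v(y)$, then $w(y)\le\Psi(s)/s$. Hence
\begin{equation}\label{young}
s\,w(y)\le y^2+\Psi(s)\qquad(s\ge0,\ y>0).
\end{equation}
By Fubini's theorem,
\begin{equation}\label{fub}
\int_1^\infty\frac{\dd y}{w(y)}=\int_1^\infty\frac1{y^2}\int_0^{v(y)}\dd s\,\dd y=\int_0^\infty\frac{\dd s}{1\vee\sqrt{\Psi(s)}} ,
\end{equation}
which is finite exactly when \eqref{KO} holds.

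Take $\Psi$ from Assumption \ref{AM}. Define an even convex function $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(y)=\Big(\int_y^\infty\frac{\dd s}{w(s)}\Big)^{-1}\quad(y\ge1),\qquad \varphi'(y)=y\,\varphi'(1)\quad(0\le y\le1).
\]
It is $C^1$ and piecewise $C^2$, so It\^o's formula applies to it. It is a bijection of $[0,\infty)$. For $y\ge1$ we have $\varphi''=(\varphi')^2/w$, and $\int_y^\infty\dd s/w(s)\ge v(y)/y$ gives $y\varphi'(y)\le w(y)$. With $\bar w(y)=w(|y|\vee1)$, it follows that on all of $\R$
\[
0\le\varphi(y)\le y\varphi'(y)\le\bar w(y),\qquad \varphi'(y)^2\le\bar w(y)\varphi''(y).
\]
Minimizing over $u$ and then using \eqref{young}, we bound the drift of $\varphi(x)$ for any wealth process $x$:
\begin{equation}\label{drift}
rx\varphi'(x)+\varphi'(x)u\tr\theta+\tfrac12\varphi''(x)|u|^2\ \ge\ -\chi\,\bar w(x)\ \ge\ -f\big(x^2+1+\Psi(\chi/f)\big).
\end{equation}
Inequality \eqref{young} with $s=1/G$ also gives
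\begin{equation}\label{term}
\varphi(x(T))\le G\big(x(T)^2+1+\Psi(1/G)\big).
\end{equation}
Let $\Xi=\int_0^Tf(1+\Psi(\chi/f))\dd t+G(1+\Psi(1/G))$. Then $\E^\alpha[\Xi]<\infty$ a.s.

Suppose that $|x|\le cP_0$ for a constant $c$. Apply \eqref{drift} and \eqref{term} pathwise to the wealth process $cP_0$, which has $u=0$. This yields the integrable bound
\[
\sup_t\varphi(x(t))\le\sup_t\varphi(cP_0(t))\le\Xi+c^2\Big(\int_0^TfP_0^2\dd t+GP_0(T)^2\Big).
\]
Thus the local submartingale $\varphi(x)+\int_0^\cdot f(x^2+1+\Psi(\chi/f))\dd t$ is a submartingale. With \eqref{term}, we get $\varphi(x(t))\le V(t)+\Xi^*$. Applying this to rational multiples of $x$, we find that a.s.
\[
\varphi(\beta x(t))\le\beta^2V(t)+\Xi^*\qquad\text{for all }\beta>0 .
\]
On $\{x(t)\ne0\}$ choose $\beta=\varphi^{-1}(1+\Xi^*)/|x(t)|$. Then $1\le\beta^2V(t)$, so \eqref{KV} holds with $K=1+[\varphi^{-1}(1+\Xi^*)]^2$.

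\emph{Step 3: the local condition.} Fix $m\ge2$. Choose $\epsilon\in(0,1)$ with $q(1-\epsilon)>1$, and put $R=2^{a/\epsilon}$. Divide $[m-1,m)$ into the intervals $I_k=[m-2^{-k},m-2^{-k-1})$, $k\ge0$. Let $h_0(t)=R^k$ if $t<\rho_m$ and $Y(t)\in I_k$, and let $h_0(t)=0$ otherwise. Define
\[
H(t)=\Big(1-\int_0^th_0\,\dd s\Big)^+,\qquad h=h_0\mathbf 1_{\{H>0\}} .
\]
Then $\dd H=-h\,\dd t$ and $\int_0^Th\,\dd t\le1$.

Suppose that $t\le\rho_m\wedge T$, $H(t)>0$, and $Y(t)\ge m-2^{-k}$ for some $k\ge1$. Then $Y$ has crossed $I_{k-1}$ by time $t$, and by (a) it has spent at least $2^{-ak}/U$ units of time there. Hence $R^{k-1}2^{-ak}<U$, that is, $R^{(1-\epsilon)k}<RU$. This bound on $k$ has two consequences:
\[
h\le\bar h:=1\vee(RU)^{1/(1-\epsilon)},\qquad H(\rho_m)=0\ \text{ on }\{\rho_m\le T\}.
\]
By (b), the suprema of $Z$ and $D$ over $[0,\rho_m\wedge T]$ have finite $\E^\alpha$-moments of every order. By (c),
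\[
\Xi_m:=\int_0^T\frac{D^2h^2}{f}\dd t+\frac{D(T)^2H(T)^2}{G}\le C(\bar h+1)\sup_{t\le\rho_m\wedge T}D(t)^2 .
\]
Since $\bar h$ has a finite conditional moment of order $q(1-\epsilon)>1$, H\"older's inequality gives $\E^\alpha[\Xi_m]<\infty$ a.s.

For tame $x$, the process $HDx+\int_0^\cdot hDx\,\dd t$ has differential $H\,\dd(Dx)$. It is dominated by a multiple of $\sup_{t\le\rho_m\wedge T}Z(t)$, so it is a martingale. Therefore
\[
(HDx)(t)=\E\Big[\int_t^ThDx\,\dd s+(HDx)(T)\,\Big|\,\F'_t\Big],
\]
and the Cauchy--Schwarz inequality gives $(HDx)(t)^2\le\Xi_m^*V(t)$. On $\{\max_tY(t)<m-1\}$ we have $H\equiv1$. Take for each $\omega$ the least such $m\ge2$. Then \eqref{KV} holds with $K=1+\Xi_m^*/\min_tD(t)^2$.
\end{proof}

\begin{lemma}\label{hilbert}
Let Assumption \ref{AM} or Assumption \ref{AL} hold. Then $(\X,\|\cdot\|)$ is a Hilbert space, and convergence in $\X$ implies uniform convergence in probability. In particular, $\X_0$ is closed.
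\end{lemma}

\begin{proof}
The process $\|x\|_t^2$ is a nonnegative supermartingale, so \eqref{LOP} gives
\[
\PP\big(\kappa\sup_tx(t)^2>s\big)\le\|x\|^2/s\qquad(x\in\X,\ s>0).
\]
Hence $\|\cdot\|$ is a norm on $\X$ with the stated convergence property. Tame processes are dense, so it remains to find a limit in $\X$ for a Cauchy sequence $(x_k)$ of tame processes. Such a sequence converges uniformly in probability to a continuous adapted process $x$, and $\|x_k-x\|\to0$ by Fatou's lemma.

Let $\varsigma_i=\inf\{t:\int_0^t|\theta|^2\dd s\ge i\}\wedge T$. Under the equivalent probability $Z(\varsigma_i)\cdot\PP$, the processes $x_k/P_0$ stopped at $\varsigma_i$ are continuous martingales. As they converge uniformly in probability, the quadratic variations $\int_0^{\varsigma_i}|u_k-u_l|^2P_0^{-2}\dd t$ tend to zero in probability. Since $\PP(\varsigma_i=T)\to1$, there is a predictable $u=\Pi u$ with $\int_0^T|u_k-u|^2\dd t\to0$ in probability. Passing to the limit in \eqref{wealth} shows that $x$ is the wealth process of $u$. Hence $x\in\X$.
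\end{proof}

\begin{theorem}\label{thmSRE}
Let Assumption \ref{AM} or Assumption \ref{AL} hold. Then \eqref{SRE} has a largest regular solution $(p,\Lambda,\hat\Lambda)$. It is the only regular solution whose feedback wealth is admissible. This feedback wealth $\hat x$ satisfies
\begin{equation}\label{riesz}
\langle\hat x,x\rangle_t=p(t)\hat x(t)x(t)\qquad(x\in\X,\ t\le T).
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat x$ be the element of least norm in $\{x\in\X:x(0)=1\}$, and let $\hat u$ be its portfolio. Then $\hat x\perp\X_0$. Let $\hat y$ be the adjoint of $\hat x$. Lemma \ref{orth} gives $\langle\hat x,x\rangle_t=\hat y(t)x(t)$ for $x\in\X$.

\emph{Step 1: $\hat x$ is nonnegative.} Choose tame $x_k\to\hat x$. After adding multiples of $P_0$, we may assume that $x_k(0)=1$. Let $x'_k$ equal $x_k$ up to its first zero and vanish afterwards. Then $x'_k$ is tame and nonnegative, and
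\[
\|x'_k-\hat x\|^2=\|x'_k\|^2-\|\hat x\|^2\le\|x_k\|^2-\|\hat x\|^2\to0 .
\]
Thus $\hat x\ge0$. Since $D\hat x$ is a nonnegative local martingale, $\hat x$ vanishes after $\rho=\inf\{t\le T:\hat x(t)=0\}$.

\emph{Step 2: $\hat x$ is positive.} We follow the idea of \cite{DS}. For $t<\rho$, put $p(t)=\hat y(t)/\hat x(t)=\|\hat x\|_t^2/\hat x(t)^2$. Apply the Cauchy--Schwarz inequality to $P_0(t)\hat y(t)=\langle\hat x,P_0\mathbf 1_{\{\hat x>0\}}\rangle_t$. Together with \eqref{LOP}, this gives
\begin{equation}\label{sandwich}
\kappa P_0(t)^2\le P_0(t)^2p(t)\le\E[\Gamma\mid\F_t]-\int_0^tfP_0^2\dd s\qquad(t<\rho),
\end{equation}
where $\Gamma=\int_0^{\rho\wedge T}fP_0^2\dd s+GP_0(T)^2\mathbf 1_{\{\rho=\infty\}}$ is integrable.

Let $\varsigma_k=\inf\{t:\hat x(t)\le1/k\}\wedge T$ and $\mathcal G=\bigvee_k\F_{\varsigma_k}$. The event $A=\{\rho\le T\}=\bigcap_k\{\hat x(\varsigma_k)\le1/k\}$ belongs to $\mathcal G$. On $A$ we have $\varsigma_k<\rho$ and $\Gamma=\lim_k\int_0^{\varsigma_k}fP_0^2\dd s$, so $\Gamma\mathbf 1_A$ is $\mathcal G$-measurable. By martingale convergence, the right side of \eqref{sandwich} at $t=\varsigma_k$ tends to zero on $A$. The left side stays above $\kappa\min_tP_0(t)^2>0$. Hence $\PP(A)=0$.

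It follows that $p$ is defined on $[0,T]$, with $p\ge\kappa$ and $p(T)=G$, and that \eqref{riesz} holds. By \eqref{sandwich}, $P_0^2p$ is of class (D).

\emph{Step 3: the equation.} By It\^o's formula, $\dd p=b\,\dd t+\Lambda\tr\dd W+\hat\Lambda\tr\dd\tilde\Phi$ for some $b$ and some $(\Lambda,\hat\Lambda)$ satisfying \eqref{integ}. The Brownian integrand of $\hat y=p\hat x$ is $\hat x\Lambda+p\hat u$. Lemma \ref{orth} gives $p\hat x\theta+\hat x\Pi\Lambda+p\hat u=0$, that is, $\hat u=-\vartheta\hat x$. Comparing the drift of $p\hat x$ with \eqref{adj}, we obtain
\[
-(rp+f)\hat x=b\hat x+rp\hat x+(p\theta+\Lambda)\tr\hat u=(b+rp-p|\vartheta|^2)\hat x .
\]
Hence $-b=f+2rp-p|\vartheta|^2$, which is \eqref{SRE}.

\emph{Step 4: maximality and uniqueness.} Let $p'$ be a regular solution. Lemma \ref{lower} gives $p'\hat x^2\le\|\hat x\|_t^2=p\hat x^2$, so $p'\le p$. Let $x'$ be the feedback wealth of $p'$. By \eqref{square}, $p'(x')^2+\int_0^\cdot f(x')^2\dd t$ is a nonnegative local martingale, hence a supermartingale. If $x'$ is admissible, this and Lemma \ref{lower} give $p'(x')^2\ge\|x'\|_t^2\ge p(x')^2$. Thus $p'=p$.
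\end{proof}

From now on, $p$ and $\hat x$ are the processes of Theorem \ref{thmSRE}. Let $x^\circ$ be the orthogonal projection of the constant process $1$ onto $\X$, and let $u^\circ$ be its portfolio.

\begin{theorem}\label{thmaux}
Let Assumption \ref{AM} or Assumption \ref{AL} hold. Then \eqref{aux} has exactly one solution $(g,\eta,\hat\eta)$ for which $p\hat xg$ is of class (D). It satisfies
\begin{equation}\label{grep}
g(t)=\frac{\langle\hat x,1\rangle_t}{p(t)\hat x(t)}>0,\qquad g(0)=x^\circ(0),\qquad u^\circ=\Pi\eta-\vartheta(x^\circ-g).
\end{equation}
If $r\ge0$, then $g\le1$.
\end{theorem}

\begin{proof}
Let $(y,\xi,\hat\xi)$ be given by \eqref{adj} for the adjoint of $1-x^\circ$. Since $1-x^\circ\perp\X$, Lemma \ref{orth} applies, and $y(0)=\langle1-x^\circ,P_0\rangle=0$. Define $e=y/p$ and $g=x^\circ+e$. Then $g(0)=x^\circ(0)$, $g(T)=1$, and
\[
p\hat xg=\langle\hat x,x^\circ\rangle_t+\langle1-x^\circ,\hat x\rangle_t=\langle\hat x,1\rangle_t .
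\]
This process is positive and of class (D). If $r\ge0$, it is at most $\langle\hat x,P_0\rangle_t/P_0(t)=p\hat x$, so $g\le1$.

The process $g$ is a switching It\^o process, say $\dd g=b\,\dd t+\eta\tr\dd W+\hat\eta\tr\dd\Phi$. Comparing Brownian terms and jumps in $y=pe$ gives
\begin{equation}\label{coef}
\xi=e\Lambda+p(\eta-u^\circ),\qquad \hat\xi_j=e\hat\Lambda_j+p_j\hat\eta_j .
\end{equation}
The second identity shows that $\int_0^T\lambda_jp_j|\hat\eta_j|\dd t<\infty$. The first, with $y\theta+\Pi\xi=0$, gives $u^\circ=\Pi\eta+\vartheta e$. Comparing the compensated drifts gives
\[
-rpe-f(1-x^\circ)=-e(f+2rp-p|\vartheta|^2)+p(b-rx^\circ-\theta\tr u^\circ)+\Lambda\tr(\eta-u^\circ)+\sum_j\lambda_jp_j\hat\eta_j .
\]
Since $(p\theta+\Lambda)\tr u^\circ=p\theta\tr\eta+\Lambda\tr\Pi\eta+pe|\vartheta|^2$, solving for $b$ yields \eqref{aux}.

Finally, $p\hat x$ has Brownian integrand $\hat x(\Pi^\perp\Lambda-p\theta)$, and its value after a jump into $j$ is $p_j\hat x$. For any solution $g'$ of \eqref{aux}, the product rule therefore gives $\dd(p\hat xg')\simeq-f\hat x\,\dd t$. If $p\hat xg'$ is of class (D), it equals $\langle\hat x,1\rangle_t$, and so $g'=g$.
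\end{proof}

\section{Solution to the Unconstrained Problem}

A Lagrange multiplier turns \eqref{MV} into the following problem, with a parameter $c\in\R$:
\begin{equation}\label{UP}
\text{minimize }\ \|x-c\|^2=\E\big[(x(\tau\wedge T)-c)^2\big]\quad\text{over }x\in\X\text{ with }x(0)=x_0 .
\end{equation}
With $g$ from Theorem \ref{thmaux}, define
\begin{equation}\label{Delta}
\Delta=\E\int_0^T\Big[f(g-1)^2+p|\Pi^\perp\eta|^2+\sum_j\lambda_j(p+\hat\Lambda_j)\hat\eta_j^2\Big]\dd t .
\end{equation}

\begin{theorem}\label{thmUP}
Let Assumption \ref{AM} or Assumption \ref{AL} hold. Problem \eqref{UP} has the unique solution $x^{(c)}=cx^\circ+(x_0-cg(0))\hat x$. Its portfolio is
\begin{equation}\label{feedback}
\pi^{(c)}=-(\sigma\sigma\tr)^{-1}\Big[\Big(B+\frac{\sigma\Lambda}{p}\Big)\big(x^{(c)}-cg\big)-c\,\sigma\eta\Big],
\end{equation}
and the optimal cost is $p(0)(x_0-cg(0))^2+c^2\Delta$.
\end{theorem}

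The proof requires the following identification of $\Delta$.

\begin{lemma}\label{lemD}
Under the same assumptions, $\Delta=\|1-x^\circ\|^2=1-\langle1,x^\circ\rangle$.
\end{lemma}

\begin{proof}
Keep the notation of the preceding proof. From \eqref{coef} and $y\theta+\Pi\xi=0$,
\[
y\theta+\xi=\Pi^\perp(e\Lambda+p\eta),\qquad y+\hat\xi_j=p_j(e+\hat\eta_j).
\]
Apply the product rule to $ye=pe^2$, using \eqref{adj}, \eqref{aux} and $e=(g-1)+(1-x^\circ)$. The result is
\[
\dd(pe^2)+f(1-x^\circ)^2\dd t\simeq\big[f(g-1)^2+p|\Pi^\perp\eta|^2\big]\dd t+\sum_jp_j\hat\eta_j^2\,\dd\Phi_j .
\]
We have $y\hat x=\langle1-x^\circ,\hat x\rangle_t$ and $\|\hat x\|_t^2=p\hat x^2$. The Cauchy--Schwarz inequality gives $pe^2=y^2/p\le\|1-x^\circ\|_t^2$, so $pe^2$ is of class (D).

Now localize and take expectations. We pass to the limit by uniform integrability for $pe^2$ and by monotone convergence for the other terms. Since $e(0)=0$ and $p(T)e(T)^2=G(1-x^\circ(T))^2$, this gives $\|1-x^\circ\|^2=\Delta$. The second equality follows from $1-x^\circ\perp x^\circ$ and $\|1\|=1$.
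\end{proof}

\begin{proof}[Proof of Theorem \ref{thmUP}]
By \eqref{grep}, $x^{(c)}$ belongs to $\X$ and starts at $x_0$. Let $x\in\X$ with $x(0)=x_0$. The three terms on the right of
\[
x-c=(x-x^{(c)})+(x_0-cg(0))\hat x-c(1-x^\circ)
\]
are pairwise orthogonal. Hence
\[
\|x-c\|^2=\|x-x^{(c)}\|^2+p(0)(x_0-cg(0))^2+c^2\Delta .
\]
This proves optimality, uniqueness and the cost formula. The portfolio of $x^{(c)}$ is
\[
u^{(c)}=cu^\circ-(x_0-cg(0))\vartheta\hat x=c\,\Pi\eta-\vartheta(x^{(c)}-cg).
\]
Multiplying by $(\sigma\sigma\tr)^{-1}\sigma$ gives \eqref{feedback}.
\end{proof}

\begin{remark}
In the arXiv version of \cite{CLW}, the last term of $\Delta$ has the weight $p$ in place of $p+\hat\Lambda_j$ (in our normalization). The jump of $pe^2$ contains the term $\hat\Lambda_j\hat\eta_j^2$, so the weight in \eqref{Delta} is the one required, also for bounded parameters.
\end{remark}

\section{Efficient Frontier}

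\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and the feasibility condition \eqref{gamma} hold, together with Assumption \ref{AM} or Assumption \ref{AL}. Then
\[
\Theta:=p(0)g(0)^2+\Delta\in(0,1).
\]
For every $z\in\R$, problem \eqref{MV} has a unique efficient portfolio. It is given by \eqref{feedback} with
\begin{equation}\label{cstar}
c=c^*:=\frac{z-p(0)g(0)x_0}{1-\Theta}.
\end{equation}
The efficient frontier is
\begin{equation}\label{front}
\Var x^*(\tau\wedge T)=\frac{\Theta}{1-\Theta}\Big(z-\frac{p(0)g(0)}{\Theta}x_0\Big)^2+\frac{p(0)\Delta}{\Theta}x_0^2 .
\end{equation}
\end{theorem}

\begin{proof}
We have $\Theta>0$ because $p(0)$ and $g(0)$ are positive. The process $x^1=x^\circ-g(0)\hat x$ lies in $\X_0$, and $1-x^1\perp\X_0$. So $x^1$ is the projection of $1$ onto $\X_0$. It is nonzero by \eqref{gamma} and Lemma \ref{orth}. By Lemma \ref{lemD} and \eqref{grep},
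\[
0<\|x^1\|^2=\langle1,x^1\rangle=1-\Delta-p(0)g(0)^2=1-\Theta .
\]
Since $x^{(c)}=x_0\hat x+cx^1$, its mean at exit is $p(0)g(0)x_0+c(1-\Theta)$. This equals $z$ for $c=c^*$.

Every $x$ meeting the constraints of \eqref{MV} satisfies $\Var x(\tau\wedge T)=\|x-c^*\|^2-(z-c^*)^2$. By Theorem \ref{thmUP}, $x^*=x^{(c^*)}$ is therefore the unique minimizer. Its variance is
\[
p(0)(x_0-c^*g(0))^2+(c^*)^2\Delta-(z-c^*)^2=p(0)x_0^2+\frac{(z-p(0)g(0)x_0)^2}{1-\Theta}-z^2 .
\]
Completing the square in $z$ gives \eqref{front}.
\end{proof}

\begin{corollary}[minimum variance and mutual funds]
Under the assumptions of Theorem \ref{main}, write $\pi^*_z$ for the efficient portfolio with mean $z$.
\begin{itemize}
\item[(i)] The least variance is $p(0)\Delta x_0^2/\Theta$, attained at $z_{\min}=p(0)g(0)x_0/\Theta$. If $f>0$ a.e., it is zero if and only if $r=0$ a.e.
\item[(ii)] Fix $z_1>z_{\min}$. The efficient portfolios with $z\ge z_{\min}$ are exactly the portfolios $(1-\beta)\pi^*_{z_{\min}}+\beta\pi^*_{z_1}$ with $\beta\ge0$.
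\end{itemize}
\end{corollary}

\begin{proof}
The first claim is read from \eqref{front}. If $f>0$ a.e.\ and $\Delta=0$, then $x^\circ\equiv1$ by Lemma \ref{lemD} and continuity. Equation \eqref{wealth} then forces $u^\circ=0$ and $r=0$. Conversely, $r=0$ gives $1=P_0\in\X$, so $\Delta=0$. Part (ii) holds because $x^*=x_0\hat x+c^*x^1$ is affine in $z$.
\end{proof}

\begin{example}[arbitrary growth]
Let $X$ be a continuous adapted factor with values in an open set $O\subset\R^l$, of one of the following types:
\begin{itemize}
\item an It\^o process whose coefficients are bounded up to its exit from each compact subset of $O$;
\item a Gaussian process in $O=\R^l$ with $\E|X(t)-X(s)|^2\le C|t-s|^\gamma$ for some constants $C,\gamma>0$.
\end{itemize}
Let $r$, $\theta$ and an exit intensity $\ell>0$ be continuous functions of $(t,X(t),\alpha(t-))$, with $r$ bounded above. Suppose that $F(t)=1-\exp(-\int_0^t\ell\,\dd s)$.

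Choose a locally Lipschitz $J:O\to[0,\infty)$ with compact sublevel sets and $J(X(0))=0$, and put $Y=J(X)$. Up to $\rho_m$ the factor stays in a compact set, which gives (b) and (c) of Assumption \ref{AL}. By Kolmogorov's continuity theorem, some H\"older seminorm of the stopped factor has moments of all orders, which gives (a). So Theorem \ref{main} applies, for every $T$, whenever the problem is feasible for all $z$.

For instance, one may take $\theta=\exp(\exp X)$, where $X$ is an Ornstein--Uhlenbeck process or a Riemann--Liouville fractional Brownian motion with any Hurst index. One may also take $r=0$ and a three-dimensional Bessel process $X$ as the stock price, so that $\theta=1/X$. That market has no equivalent local martingale measure, since under such a measure $X$ would be a Brownian motion that stays positive.
\end{example}

\section{Sharpness of the Moment Condition}

When \eqref{KO} fails, the test function of Proposition \ref{key} does not exist. We use truncated versions of it to build markets in which a unit of wealth can be traded away at arbitrarily small quadratic cost.

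\begin{theorem}\label{sharp}
Let $\Psi$ be a Young function with $\int_1^\infty\Psi(v)^{-1/2}\dd v=\infty$. There is a market with $n=d=1$, $r=0$ and $\sigma=1$, in which $\theta$ has a.s.\ bounded paths, $Z$ is a martingale, and
\[
\E\int_0^T\Psi(\theta^2)\dd t\le1,
\]
such that the following statements hold for every exit time satisfying Assumption \ref{A2} with a positive bounded density $f$.
\begin{itemize}
\item[(i)] Equation \eqref{SRE} has no regular solution.
\item[(ii)] For every $z\in\R$, problem \eqref{MV} is feasible, and the infimum of the variance is zero even over bounded portfolios with bounded wealth.
\item[(iii)] For $z\ne x_0$, no portfolio, admissible or not, has mean $z$ and variance zero.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v,w$ be as in \eqref{vw}. By \eqref{fub}, $\int_1^\infty\dd y/w(y)=\infty$. Put $t_k=2^{-k}T$. We define $\mu=\theta$ separately on each block $(t_k,t_{k-1}]$, $k\ge1$, and set $\theta(0)=0$.

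\emph{Step 1: one block.} Fix $k$, and put $a=4^{-k}$, $b=8^{-k}$ and $\delta=b^2$. Choose $L>a$ with $\int_a^L\dd y/w(y)\ge a/\delta$. For $\epsilon>0$, define $\phi$ on $[b,L]$ by
\[
\phi(b)=0,\qquad \phi'(y)=\Big(\epsilon+\int_y^L\frac{\dd s}{w(s)}\Big)^{-1}.
\]
Then $\phi\ge0$, $\phi(a)\le\delta$ and $\phi''=(\phi')^2/w$. Since $\int_y^L\dd s/w(s)\le(L-y)/w(b)$, we have $\phi(L)\to\infty$ as $\epsilon\downarrow0$. Fix $\epsilon$ with $\phi(L)\ge L^2$.

Consider the equation
\begin{equation}\label{block}
\dd X=-\frac{\sqrt{v(X)}\,w(X)}{\phi'(X)}\Big(\dd W+\sqrt{v(X)}\,\dd t\Big),\qquad X(t_k)=a .
\end{equation}
Its coefficients are Lipschitz on $[b,L]$, because $\Psi^{-1}$ is concave and positive on $(0,\infty)$. Let $\varsigma$ be the minimum of $t_{k-1}$ and the exit time of the strong solution from $(b,L)$, and keep $X$ constant after $\varsigma$. Define $\theta=\sqrt{v(X)}$ on $(t_k,\varsigma]$, and $\theta=0$ on the rest of the block.

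On $(t_k,\varsigma]$ we have $\Psi(\theta^2)=X^2$, and the drift of $\phi(X)$ is $-\frac12v(X)w(X)=-\frac12X^2$. Therefore
\[
\E\,\phi(X(\varsigma))+\frac12\E\int_{t_k}^{\varsigma}X^2\dd t=\phi(a)\le\delta .
\]
It follows that
\begin{equation}\label{blockest}
\E\int_{t_k}^{t_{k-1}}\Psi(\theta^2)\dd t=\E\int_{t_k}^{\varsigma}X^2\dd t\le2\delta,\qquad L^2\,\PP(X(\varsigma)=L)\le\delta .
\end{equation}
On $(\varsigma,t_{k-1}]$ the process $X$ equals $b$ or $L$. Hence $\E\int_{t_k}^{t_{k-1}}X^2\dd t\le2(1+T)\delta$. The block has length $t_k$, so it contains a deterministic time $s_k$ with $\E[X(s_k)^2]\le2(1+T)\delta/t_k$.

Let $x_k(t)=1$ for $t\le t_k$, and $x_k(t)=X(t\wedge s_k)/a$ for $t>t_k$. By \eqref{block}, $x_k$ is a bounded wealth process with a bounded portfolio. Since $\delta/a^2=4^{-k}$,
\begin{equation}\label{small}
\E[x_k(T)^2]\le\frac{2(1+T)}{T}2^{-k},\qquad \E\int_0^Tx_k^2\dd t\le t_k+2(1+T)4^{-k}+T\,\E[x_k(T)^2].
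\end{equation}

\emph{Step 2: the market.} Summing \eqref{blockest} gives $\E\int_0^T\Psi(\theta^2)\dd t\le2\sum_{k\ge1}64^{-k}\le1$. On block $k$, the process $X$ is a positive supermartingale starting at $4^{-k}$, so $\PP(\sup X\ge2^{-k})\le2^{-k}$. By the Borel--Cantelli lemma, $\theta(t)\to0$ a.s.\ as $t\downarrow0$. As $\theta$ is bounded on each block, its paths are bounded. In particular, Assumption \ref{A1} holds and $Z(T)>0$.

The ratios $Z(t_{k-1})/Z(t_k)$ have mean one. They are independent, being functions of the Brownian increments on disjoint blocks. By Kakutani's theorem, the infinite product of independent nonnegative variables of mean one either vanishes a.s.\ or has mean one. Hence $\E[Z(T)]=1$.

\emph{Step 3: the conclusions.} Since $f$ is bounded and $G\le1$, \eqref{small} gives $\|x_k\|\to0$, while $x_k(0)=1$. By Lemma \ref{lower}, a regular solution would have $p(0)\le0$. This proves (i).

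Let $m_k=\langle1,x_k\rangle$, so that $m_k\to0$. For large $k$, put $z_k=(z-x_0m_k)/(1-m_k)$. Since $r=0$, the process $z_k+(x_0-z_k)x_k$ is a bounded wealth process. It starts at $x_0$ and has mean $z$ at exit. Its variance is at most $(x_0-z_k)^2\|x_k\|^2$, which tends to zero. This proves (ii).

Finally, mean $z$ and variance zero give $\|x-z\|=0$. As $f>0$ and $x$ is continuous, we get $x\equiv z$, so $z=x_0$. This proves (iii).
\end{proof}

\begin{corollary}\label{iff}
Let $\Psi$ be a Young function. Consider all models satisfying Assumptions \ref{A1} and \ref{A2} and condition \eqref{gamma}, in which $r$ is bounded below, $f$ and $G$ are bounded away from zero, and $\E\int_0^T\Psi(|\theta|^2)\dd t<\infty$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Psi$ satisfies \eqref{KO};
\item[(ii)] in every such model, \eqref{SRE} has a regular solution;
\item[(iii)] in every such model, an efficient portfolio exists for every $z\in\R$.
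\end{itemize}
In particular, for $\beta\ge0$, the condition $\E\int_0^T|\theta|^4\log^\beta(\mathrm e+|\theta|^2)\dd t<\infty$ is sufficient in this class if and only if $\beta>2$.
\end{corollary}

\begin{proof}
Under (i), use Remark \ref{simple} and Theorems \ref{thmSRE} and \ref{main}. If (i) fails, apply Theorem \ref{sharp} with an exponential exit time independent of $\F_T$. The last assertion is the case $\Psi(v)=v^2\log^\beta(\mathrm e+v)$.
\end{proof}

\begin{remark}
The exponent $q>1$ in Assumption \ref{AL} cannot be replaced by $q=1$. Take the market of Theorem \ref{sharp} for $\Psi(v)=v^2$, with an independent exponential exit time. Then (a)--(c) hold with $Y=\int_0^\cdot\theta^2\dd t$, $a=2$, $U=\int_0^T\theta^4\dd t$ and $q=1$.
\end{remark}

\begin{example}[a fixed horizon]
Without the possibility of exit, polynomial moments do not prevent degeneration. Let $T=2$, $f=0$, $G=1$, $n=d=1$, $r=0$, $\sigma=1$ and $\theta=W(1)\mathbf 1_{(1,2]}$. Then $\theta$ has moments of all orders and $Z$ is a martingale, but $\E[Z(T)^2]=\E\exp(W(1)^2)=\infty$. Hence $n_k=\E[Z(T)(Z(T)\wedge k)]\to\infty$.

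The bounded claim $(Z(T)\wedge k)/n_k$ is replicated by a tame wealth process $x_k$ with $x_k(0)=1$ and $\|x_k\|^2\le1/n_k$. As in Step 3 above, the SRE has no regular solution, and the infimum of the variance is zero for every $z$. With an independent exponential exit time of any positive rate, the same market satisfies Assumption \ref{AM}, by Remark \ref{simple} with $\Psi(v)=v^3$.
\end{example}

\section{Conclusion}

The closed-form efficient portfolios and frontier of \cite{CLW} persist, with $\Delta$ given by \eqref{Delta}, when boundedness of the market parameters is replaced by Assumption \ref{AM} or Assumption \ref{AL}. The reason is that a positive exit density penalizes wealth at intermediate dates, which prevents the investor from exploiting rare episodes of a large market price of risk at negligible cost. For the models of Corollary \ref{iff}, the test \eqref{KO} identifies exactly which Young-function moment bounds guarantee solvability.

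This test concerns a class of models, and an individual market may be solvable without satisfying such a bound. For unbounded parameters, the efficient portfolio is obtained in the closure of the tame portfolios, and we make no claim that it is square integrable.

\begin{thebibliography}{99}

\bibitem{AMP} E. Abi Jaber, E. Miller and H. Pham, Markowitz portfolio selection for multivariate affine and quadratic Volterra models, \emph{SIAM J. Financial Math.} 12 (2021), 369--409.

\bibitem{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse, BSDEs with singular terminal condition and a control problem with constraints, \emph{SIAM J. Control Optim.} 52 (2014), 893--913.

\bibitem{BEJM} C. Blanchet-Scalliet, N. El Karoui, M. Jeanblanc and L. Martellini, Optimal investment decisions when time-horizon is uncertain, \emph{J. Math. Econom.} 44 (2008), 1100--1113.

\bibitem{CC} A. \v{C}ern\'y and C. Czichowsky, The law of one price in quadratic hedging and mean-variance portfolio selection, \emph{Finance Stoch.} 29 (2025), 847--884.

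\bibitem{CK} A. \v{C}ern\'y and J. Kallsen, On the structure of general mean-variance hedging strategies, \emph{Ann. Probab.} 35 (2007), 1479--1531.

\bibitem{CLW} T. Chen, R. Liu and Z. Wu, Continuous-time mean-variance portfolio selection under non-Markovian regime-switching model with random horizon, arXiv:2205.06434, 2022.

\bibitem{DS} F. Delbaen and W. Schachermayer, The variance-optimal martingale measure for continuous processes, \emph{Bernoulli} 2 (1996), 81--105.

\bibitem{FHT} S. Fan, Y. Hu and S. Tang, A user's guide to 1D nonlinear backward stochastic differential equations with applications and open problems, preprint, 2023.

\bibitem{HR} L. P. Hansen and S. F. Richard, The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models, \emph{Econometrica} 55 (1987), 587--613.

\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Stochastic linear-quadratic control with a jump and regime switching on a random horizon, arXiv:2201.06844, 2022.

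\bibitem{Kel} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957), 503--510.

\bibitem{KLN} I. Kharroubi, T. Lim and A. Ngoupeyou, Mean-variance hedging on uncertain time horizon in a market with a jump, \emph{Appl. Math. Optim.} 68 (2013), 413--444.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, \emph{Math. Oper. Res.} 27 (2002), 101--120.

\bibitem{LWY} S. Lv, Z. Wu and Z. Yu, Continuous-time mean-variance portfolio selection with random horizon in an incomplete market, \emph{Automatica} 69 (2016), 176--180.

\bibitem{Mar} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952), 77--91.

\bibitem{Oss} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957), 1641--1647.

\bibitem{Shen} Y. Shen, Mean-variance portfolio selection in a complete market with unbounded random coefficients, \emph{Automatica} 55 (2015), 165--175.

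\bibitem{SWZ} Y. Shen, J. Wei and Q. Zhao, Mean-variance asset-liability management problem under non-Markovian regime-switching models, \emph{Appl. Math. Optim.} 81 (2020), 859--897.

\bibitem{Yu} Z. Yu, Continuous-time mean-variance portfolio selection with random horizon, \emph{Appl. Math. Optim.} 68 (2013), 333--359.

\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354, 2026.

\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000), 19--33.

\bibitem{ZY} X. Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, \emph{SIAM J. Control Optim.} 42 (2003), 1466--1482.

\end{thebibliography}
\end{document}
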